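# Nearly Root-n Gaussian and Bootstrap Approximations for Simultaneous Inference: A Unified Theory under Two-Point Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous confidence bands are calibrated by comparing the maximum of a sum of independent curves with a Gaussian maximum. Nearly root-$n$ bounds for this comparison usually require a nondegenerate covariance, which continuous curves do not have. We prove a Berry–Esseen bound for independent square-integrable summands with any covariance, in which the dimension does not appear. It depends on the expected Gaussian maximum and on the relative error with which subsamples estimate the $2\times2$ blocks of the covariance. Suppose that linear combinations of two coordinates are uniformly sub-Gaussian relative to their variances. Then the error for $n$ vectors in dimension $p$ is $O\{n^{-1/2}\log^{3/2}(pn)\log n\}$, and it vanishes whenever $\log^3p=o(n)$. The rate is optimal up to the factor $\log n$, and the growth condition cannot be weakened. The same upper bounds hold for the coverage error of the studentized Gaussian multiplier bootstrap. We also treat local linear bands with bandwidth $b$ for $n$ curves observed $m$ times each. Under exponential moment and regularity conditions, their coverage error is at most $\{n\min(1,mb)\}^{-1/2}$, up to logarithms and smoothing bias.

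*Key words and phrases:* Berry–Esseen bound; Functional data analysis; Gaussian multiplier bootstrap; High-dimensional central limit theorem; Simultaneous confidence bands; Singular covariance.

## 1. Introduction

In a functional or longitudinal study, subject $i$ is measured at $m_i$ times, and the data follow

$$Y_{ij}=\mu(t_{ij})+\nu_i(t_{ij})+\varepsilon_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n. \tag{1.1}$$

The $\nu_i$ are i.i.d. centered random curves, the $\varepsilon_{ij}$ are i.i.d. centered errors, and the $t_{ij}$ are i.i.d. with density $f$ on $[0,1]$. The three families are independent. Rates for estimating $\mu$ are well understood (Li and Hsing, 2010; Cai and Yuan, 2011; Berger et al., 2023).

Simultaneous confidence bands (SCBs) were first built separately for dense data (Degras, 2011) and sparse data (Zheng et al., 2014). Lou and Wu (2026) showed that one multiplier bootstrap serves both cases; see also Cai and Hu (2024). The normalized error is a sum of independent, generally skewed and heterogeneous curves. Its maximum can be compared directly with a Gaussian maximum, whether or not a limit law exists.

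This leaves open how accurate the comparison is. For sparse data with bandwidth $b$, the bound of Lou and Wu (2026) decays more slowly than $(nmb)^{-1/6}$, while the error at a single point is of order $(nmb)^{-1/2}$. The gap comes from the underlying high-dimensional central limit theory, initiated by Chernozhukov et al. (2013). Table 1 lists the main bounds.

| Source | Condition beyond coordinatewise tail bounds | Error |
|---|---|---|
| Chernozhukov et al. (2017) | none | $(\ell^7/n)^{1/6}$ |
| Chernozhukov et al. (2022) | none | $(\ell^5/n)^{1/4}$ |
| Chernozhukov et al. (2023), bounded entries | smallest eigenvalue bounded below | $(\ell^3/n)^{1/2}\log n$ |
| Fang et al. (2023) | nondegenerate $3\times3$ blocks | $n^{-1/2}$ up to logarithms |
| Fang and Koike (2024) | i.i.d. log-concave summands | $n^{-1/2}$ up to logarithms |
| Theorem 2 below | sub-Gaussian two-point contrasts | $(\ell^3/n)^{1/2}\log n$ and $(\ell^3/n)^{1/6}$ |

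Table 1: Gaussian approximation over rectangles for $n$ summands in $\mathbb R^p$ with unit variances, where $\ell=\log(pn)$.

The nondegenerate case was also studied by Fang and Koike (2021) and Lopes (2022). Nondegeneracy fails for SCBs, because neighboring points of a continuous curve have correlation close to one. Lopes et al. (2020) obtain nearly root-$n$ rates from variance decay, which studentization removes. Giessing (2023) gives entropy-free bounds with slower rates. Strong approximations such as that of Rio (1994) are very accurate for scalar observations, but do not cover sums of random curves. A preprint of Gao and Zhang (2026), which we quote from memory and do not use, reports the rate $n^{-1/3}$ up to logarithms under coordinatewise conditions. It also uses interpolation and a Gaussian surface bound.

We show that degeneracy of the covariance is not itself an obstacle. It is enough that the variance of each *two-point contrast*, meaning a linear combination of two coordinates, can be estimated with small relative error. Theorem 1 makes this precise with a dimension-free inequality. It needs no symmetry, common distribution or density.

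For sub-Gaussian two-point contrasts, Theorem 2 gives the nearly optimal rate and the exact growth condition $\log^3p=o(n)$. Our moment condition is stronger than a coordinatewise one, so the problem under coordinatewise conditions alone is not settled here. In model (1.1) with exponential tails, however, the measurement error supplies the required control of contrasts for sparse and borderline designs.

Section 2 states the Gaussian approximations. Section 3 treats the bootstrap and the SCBs for (1.1). Section 4 concludes, and Section 5 contains the proofs.

We use the following notation. For $x\in\mathbb R^p$, let $|x|_\infty=\max_j|x_j|$ and $M(x)=\max_jx_j$. Inequalities between vectors are coordinatewise, $e_j$ is the $j$th unit vector, and $\mathbf 1$ is the vector of ones. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\|X\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{X^2/c^2}\le2\}$. The relation $x\lesssim y$ means $x\le Cy$. Constants are absolute unless stated otherwise.

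## 2. Theoretical properties

### 2.1 A dimension-free bound

Let $\Sigma$ be a $p\times p$ correlation matrix, possibly singular, and let $G\sim N(0,\Sigma)$. Put

$$w=1+\mathbb E|G|_\infty,\qquad a=\sup_{y\in\mathbb R^p,\,h>0}h^{-1}\,\mathbb P\{0\le M(G-y)\le h\}.$$

Always $w^2\lesssim\log(2p)$, and Lemma 1 below gives $a\lesssim w$.

Call $u\in\mathbb R^p$ a *two-point vector* if it has at most two nonzero entries. For a symmetric matrix $A$, let $|A|_\Sigma$ be the least $c\in[0,\infty]$ such that

$$|u^\top Au|\le c\,u^\top\Sigma u\quad\text{for all two-point vectors }u.$$

Let $\xi_1,\dots,\xi_n$ be independent, centered, square-integrable vectors in $\mathbb R^p$, and let $S=\sum_i\xi_i$. In applications $\Sigma=\operatorname{cov}(S)$, but this is not required. Take independent uniform variables $U_i$ on $[0,1]$, independent of the $\xi_i$, and define

$$\widetilde\Sigma_\theta=\sum_{i=1}^n\mathbb I\{U_i\le\theta\}\,\xi_i\xi_i^\top,\qquad R(\theta)=\mathbb E\big|\widetilde\Sigma_\theta-\theta\Sigma\big|_\Sigma .$$

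Thus $R(\theta)/\theta$ is the relative error of the covariance estimate based on a random fraction $\theta$ of the subjects. Finally, let

$$\rho=\sup_{y\in\mathbb R^p}|\mathbb P(S\le y)-\mathbb P(G\le y)|,$$

and let $\bar\rho\ge\rho$ be the corresponding supremum over all closed rectangles.

**Theorem 1.** *For $0<\tau\le1$, define*

$$\Lambda=\tau^{1/2}+\int_0^1\frac{R(\theta)}{(\theta\vee\tau)^{3/2}}\,d\theta .$$

*Then*

$$\rho\le C\,a\,w\,\Lambda\qquad\text{and}\qquad\bar\rho\le C\,w^2\Lambda. \tag{2.1}$$

*If $\Delta_1,\Delta_2>0$ and $R(\theta)\le\Delta_1\sqrt\theta+\Delta_2^2$ for all $\theta\in[0,1]$, then (2.1) holds with $\Lambda$ replaced by*

$$\Delta_1\log(2+1/\Delta_1)+\Delta_2. \tag{2.2}$$

**Remark 1.** Neither $p$ nor any eigenvalue of $\Sigma$ enters (2.1). The bound on $\bar\rho$ therefore extends to processes on a countable index set. Indeed, $w$ and $R$ can only decrease on passing to a finite subset, and a rectangle is the decreasing limit of its finite-dimensional versions.

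### 2.2 Rates of convergence

Now let $n\ge3$ and $\xi_i=X_i/\sqrt n$. Suppose that $\Sigma=n^{-1}\sum_i\operatorname{cov}(X_i)$ has unit diagonal, which can be arranged by rescaling.

**Assumption 1.** For some $L\ge1$, we have $\|u^\top X_i\|_{\psi_2}\le L(u^\top\Sigma u)^{1/2}$ for all $i$ and all two-point vectors $u$.

**Remark 2.** The assumption does not restrict $\Sigma$. It holds for i.i.d. curves whose Karhunen–Loève scores are independent and uniformly sub-Gaussian after standardization, whatever the eigenvalues and eigenfunctions. It also holds, with $L=B\sqrt{2/c}$, if $\|X_{ij}\|_{\psi_2}\le B$ and $|\Sigma_{jk}|\le1-c$ for $j\ne k$. It thus includes the sub-Gaussian cases of the two nondegeneracy conditions in Table 1.

**Theorem 2.** *Under Assumption 1, put $\epsilon_n=L^2\{\log^3(pn)/n\}^{1/2}$. Then*

$$\bar\rho\le C\min\{\epsilon_n\log n,\ \epsilon_n^{1/3}\}. \tag{2.3}$$

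*In particular, for bounded $L$ we have $\bar\rho\to0$ whenever $\log^3p=o(n)$, uniformly over all correlation matrices.*

**Remark 3.** A known example (Fang and Koike, 2021) shows that the rate is optimal up to $\log n$ and that the growth condition is exact. Let all entries $X_{ij}$ be i.i.d. from a fixed bounded law with third moment $\kappa_3>0$. Suppose that $p\ge n$ and $\log^3p\le n$, and choose $r$ with $p\{1-\Phi(r)\}=1$. Cramér's theorem (Petrov, 1975, Chapter VIII) gives

$$p\,\mathbb P(S_1>r)=\exp\{\kappa_3r^3/(6\sqrt n)+O(r^4/n+r/\sqrt n)\}.$$

Since $r^2\sim2\log p$, the distribution functions of $M(S)$ and $M(G)$ differ at $r$ by at least $c(\log^3p/n)^{1/2}$ for large $n$. For larger $p$, the same argument applies to a subvector.

The logarithm of the dimension is only one way to bound $R$. The next result needs no discretization.

**Corollary 1.** *Let the $X_i$ be i.i.d. centered processes with unit variances on a countable set. Suppose that the inequality in Assumption 1 holds for every finitely supported $u$. Let $\mathcal W=\mathbb E\sup_u|u^\top G|$, where the supremum is over two-point vectors with $u^\top\Sigma u=1$. Then*

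$$\bar\rho\le CL^2w^2\,\mathcal W\,n^{-1/2}\log n .$$

For example, suppose that $G$ is continuously differentiable on a compact interval. Then $\mathcal W$ is finite if all pairs $(G(t),G'(t))$ and $(G(t),G(s))$, $s\ne t$, are nondegenerate.

Since $\Sigma$ may be singular, Theorem 1 also applies to arbitrary polyhedra.

**Corollary 2.** *Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^d$ with average covariance $I_d$ and Euclidean norm at most $B\sqrt d$. Let $Z\sim N(0,I_d)$. Then, over closed convex sets $\mathcal K$,*

$$\sup_{\mathcal K}\Big|\mathbb P\Big(n^{-1/2}\sum_iX_i\in\mathcal K\Big)-\mathbb P(Z\in\mathcal K)\Big|\le\frac{CB\,d^{5/4}\sqrt{\log(2d)}\,\log n}{\sqrt n}.$$

**Remark 4.** For i.i.d. summands and bounded $B$, Bentkus (2003) gives $d^{7/4}/\sqrt n$. The bound of Zhai (2018) is $(d^{5/4}/\sqrt n)^{2/3}$ up to logarithms. Apart from logarithms, Corollary 2 improves both.

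## 3. Implementation

### 3.1 Gaussian multiplier bootstrap

Return to the setting of Section 2.1. Let $\widehat\Sigma$ be a positive semidefinite estimate of $\Sigma$, with diagonal entries $\widehat\sigma_j^2$. Given the data, draw $\widehat G\sim N(0,\widehat\Sigma)$. Let $\widehat Q_{1-\alpha}$ be the conditional $(1-\alpha)$th quantile of $\max_j|\widehat G_j|/\widehat\sigma_j$.

The Gaussian multiplier bootstrap is the case $\widehat G=\sum_iz_i(\xi_i-S/n)$, with i.i.d. standard normal $z_i$. It can be computed when the observations share an unknown mean. Throughout, an undefined band counts as a failure to cover.

**Theorem 3.** *For every $\delta>0$,*

$$\sup_{0<\alpha<1}\Big|\mathbb P\Big(\max_j\frac{|S_j|}{\widehat\sigma_j}\le\widehat Q_{1-\alpha}\Big)-(1-\alpha)\Big|\le C\big\{\bar\rho+w^2\delta+\mathbb P(|\widehat\Sigma-\Sigma|_\Sigma>\delta)\big\}.$$

*Under Assumption 1, the coverage error of the Gaussian multiplier bootstrap is at most $C\min\{\epsilon_n\log n,\epsilon_n^{1/3}\}$.*

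**Remark 5.** The bound is linear in the covariance error $\delta$. Without a nondegeneracy condition, comparisons based on the entrywise error involve its square root (Chernozhukov et al., 2022).

### 3.2 Bands for the mean curve

Consider (1.1) with $n\ge3$, deterministic $m_i$, a kernel $K$ and a bandwidth $b<1/2$. For $k=0,1,2$, define

$$g_{t,k}(x)=\frac1bK\Big(\frac{x-t}b\Big)\Big(\frac{x-t}b\Big)^k,\qquad D_k(t)=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}g_{t,k}(t_{ij}).$$

Put $\widehat c=D_1/D_2$, $\widetilde f=D_0-D_1^2/D_2$ and $\widehat K_t=g_{t,0}-\widehat c(t)g_{t,1}$. The local linear estimator of Li and Hsing (2010) is

$$\widehat\mu(t)=\frac1{n\widetilde f(t)}\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\widehat K_t(t_{ij})Y_{ij}.$$

Let $\bar\mu$ be the same expression with $\mu(t_{ij})$ in place of $Y_{ij}$. The band on $\mathcal T_b=[b,1-b]$ is computed as follows.

1. Set $\widehat\eta_i(t)=m_i^{-1}\sum_j\widehat K_t(t_{ij})\{Y_{ij}-\widehat\mu(t_{ij})\}$ and $\widehat\sigma^2(t)=n^{-1}\sum_i\widehat\eta_i(t)^2$.
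2. Set $\widehat G(t)=\sum_iz_i\widehat\eta_i(t)/\{\sqrt n\,\widehat\sigma(t)\}$. Let $\widehat Q_{1-\alpha}$ be the conditional $(1-\alpha)$th quantile of $\sup_{\mathcal T_b}|\widehat G|$.
3. Report $\widehat\mu(t)\pm\widehat Q_{1-\alpha}\widehat\sigma(t)/\{\sqrt n\,\widetilde f(t)\}$.

This is the bootstrap of Lou and Wu (2026) at a deterministic bandwidth and without bias correction. The only other change is that step 1 uses the local linear weights $\widehat K_t$ instead of $g_{t,0}$. Define

$$V_1=\frac1n\sum_i\frac1{m_i},\qquad m_\diamond=\min_im_i,\qquad\vartheta^2=1+\frac{V_1}b,\qquad N=nV_1m_\diamond(1\wedge m_\diamond b).$$

**Assumption 2.** The density $f$ is Lipschitz and positive on $[0,1]$. The kernel is a symmetric Lipschitz density on $\mathbb R$ supported in $[-1,1]$. The mean $\mu$ is twice continuously differentiable. The covariance of $\nu_1$ is continuous with positive diagonal, and $\operatorname{var}(\varepsilon_{11})>0$.

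**Assumption 3.** For all $q\ge2$, we have $\|\sup_t|\nu_1(t)|\|_q+\|\varepsilon_{11}\|_q\le C_0q$.

**Assumption 4.** Either $b\le C_0V_1$, or $\|\int g\nu_1\|_q\le C_0q\|\int g\nu_1\|_2$ for all bounded measurable $g$ and all $q\ge2$.

**Theorem 4.** *Let Assumptions 2–4 hold, and put $\ell=\log(n/b)$. Uniformly in $\alpha\in(0,1)$, the probability that the band contains $\bar\mu$ on all of $\mathcal T_b$ differs from $1-\alpha$ by at most*

$$C\{(\ell^7/N)^{1/2}+\ell b^2\}. \tag{3.1}$$

*For coverage of $\mu$, add $C(n\ell)^{1/2}b^2/\vartheta$. The constant $C$ depends on the model, $K$ and $C_0$, but not on $n$, $b$ or $m_1,\dots,m_n$.*

**Remark 6.** If all $m_i=m$, then $N=n(1\wedge mb)$. For sparse data, the first term of (3.1) is $\{\ell^7/(nmb)\}^{1/2}$. Remark 5 of Lou and Wu (2026) has essentially this ratio with exponent $q/(6q+6)$, under the weaker assumption of $q$ finite moments. Assumption 4 restricts the curves only for dense designs. There it holds, for instance, with independent and uniformly sub-exponential standardized scores. For very unbalanced designs, $N$ can be small and (3.1) is then uninformative.

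## 4. Conclusions

The error of the Gaussian approximation to a maximum is controlled by how well the variances of two-point contrasts can be estimated. When these contrasts are sub-Gaussian, strong correlation costs nothing in the worst-case rate. Under Assumptions 2–4, the same principle gives one finite-sample coverage bound for sparse and dense functional data.

We do not know whether the factor $\log n$ in (2.3) is needed. The lower bound in Remark 3 concerns one-sided maxima, and symmetric two-sided bands may be more accurate still.

## 5. Supplementary Material

The proofs rest on a dimension-free bound for the second derivatives of a Gaussian distribution function, and on an exact interpolation formula that uses only second derivatives.

Several ideas are borrowed. The disjoint normal cones in Lemma 1 go back to Nazarov (2003), and Fang et al. (2023) used them for higher derivatives. The integration by parts in Lemma 2 is related to zero biasing (Goldstein and Reinert, 1997). Modifying a random subset of summands appears in Deng and Zhang (2020) and Chernozhukov et al. (2022). Averaging over a shift as well as smoothing by a Gaussian follows Chernozhukov et al. (2023). The final recursion is in the manner of Bolthausen (1984).

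### 5.1 Derivatives of the Gaussian distribution function

**Lemma 1.** *Let $\Sigma$ be nonsingular and $\Psi(y)=\mathbb P(G\le y)$. For every symmetric $A$ and every $y$,*

$$|\langle\nabla^2\Psi(y),A\rangle|\le C|A|_\Sigma\,\mathbb E\big[(|G|_\infty+3w)^2\,\mathbb I\{|M(G-y)|\le2/w\}\big]. \tag{5.1}$$

*Moreover, $a\le Cw$ for every correlation matrix $\Sigma$.*

*Proof.* Subscripts on $\Psi$ denote partial derivatives. With $\phi$ the standard normal density,

$$\Psi_j(y)=\phi(y_j)\,\mathbb P(G_k-\Sigma_{kj}G_j\le y_k-\Sigma_{kj}y_j\text{ for all }k\ne j).$$

The second factor is constant in the direction $\Sigma e_j$. Hence $\sum_k\Sigma_{jk}\Psi_{jk}=-y_j\Psi_j$. Eliminating the $\Psi_{jj}$ gives

$$\langle\nabla^2\Psi,A\rangle=-\sum_jA_{jj}y_j\Psi_j+\sum_{j<k}\{2A_{jk}-\Sigma_{jk}(A_{jj}+A_{kk})\}\Psi_{jk}.$$

Choose $s=\pm1$ with $s\Sigma_{jk}=|\Sigma_{jk}|$, and let $u=e_j-se_k$. The expression in braces equals

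$$s\{-u^\top Au+(1-|\Sigma_{jk}|)(A_{jj}+A_{kk})\},$$

and $u^\top\Sigma u=2(1-|\Sigma_{jk}|)$. Since $\Psi_j\ge0$ and $\Psi_{jk}\ge0$ for $j\neq k$,

$$|\langle\nabla^2\Psi,A\rangle|\le4|A|_\Sigma\Big\{\sum_j|y_j|\Psi_j+\sum_{j<k}(1-\Sigma_{jk}^2)\Psi_{jk}\Big\}. \tag{5.2}$$

For a set $J$ of one or two indices, consider the face

$$F_J=\{x:x_j=y_j\text{ for }j\in J,\ x_k<y_k\text{ for }k\notin J\}.$$

The mixed derivative $\Psi_J$ is the integral over $F_J$ of the density $\varphi$ of $G$. Put $h_J=(w+\max_{j\in J}|y_j|)^{-1}$ and

$$\mathcal C_J=\{x+\Sigma c:\ x\in F_J,\ 0<c_j<h_J\text{ for }j\in J,\ c_k=0\text{ for }k\notin J\}.$$

Let $z=x+\Sigma c\in\mathcal C_J$. For every $x'\le y$,

$$(z-x)^\top\Sigma^{-1}(x'-x)=c^\top(x'-x)\le0.$$

So $x$ is the unique projection of $z$ onto $\{x'\le y\}$ in the $\Sigma^{-1}$ metric. The faces are disjoint, and therefore so are the sets $\mathcal C_J$.

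The map $(x,c)\mapsto z$ has Jacobian $\det\Sigma_{JJ}$. Also

$$\varphi(z)=\varphi(x)\exp(-c^\top y-c^\top\Sigma c/2)\ge e^{-4}\varphi(x).$$

Consequently,

$$\det(\Sigma_{JJ})\,\Psi_J\le e^4h_J^{-|J|}\,\mathbb P(G\in\mathcal C_J). \tag{5.3}$$

On $\mathcal C_J$ we have $|z-x|_\infty\le2/w$. It follows that $|M(z-y)|\le2/w$ and $h_J^{-1}\le|z|_\infty+3w$. Insert (5.3) into (5.2), use $|y_j|\le h_{\{j\}}^{-1}$, and sum over the disjoint sets. This proves (5.1).

In the same way, $\sum_j\Psi_j\le e^4\mathbb E(|G|_\infty+3w)\le4e^4w$. Integrating along $\mathbf 1$ gives $a\le4e^4w$. The singular case follows by approximation, because $M(G-y)$ has no atoms. ∎

The Gaussian Poincaré inequality gives $\operatorname{var}|G|_\infty\le1$, so $\mathbb E(|G|_\infty+3w)^2\lesssim w^2$. We shall also use the Sudakov–Fernique inequality for the coordinates and their negatives. It shows that

$$\mathbb E|G'|_\infty\le w\,|\Sigma'|_\Sigma^{1/2}\qquad\text{if }G'\sim N(0,\Sigma'). \tag{5.4}$$

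### 5.2 An exact interpolation

For $\lambda>0$, define

$$S(\lambda)=\sum_i\Big(1\wedge\frac{U_i}\lambda\Big)\xi_i,\qquad B_\lambda=\frac1{\lambda^3}\sum_i\{(\lambda\wedge1)^2-U_i^2\}_+\,\xi_i\xi_i^\top .$$

As $\lambda$ runs from $0$ to $\infty$, the vector $S(\lambda)$ moves from $S$ to $0$. Take $G$ independent of everything else.

**Lemma 2.** *Let $F\in C^2(\mathbb R^p)$ have bounded first and second derivatives. Let $v\ge0$ be continuously differentiable on an interval in $(0,\infty)$, and put $Z_\lambda=S(\lambda)+\sqrt{v(\lambda)}\,G$. Then*

$$\frac d{d\lambda}\mathbb EF(Z_\lambda)=\frac12\,\mathbb E\big\langle\nabla^2F(Z_\lambda),\,v'(\lambda)\Sigma-B_\lambda\big\rangle .$$

*Proof.* The term involving $v'$ is the heat equation. The path $S(\lambda)$ is locally Lipschitz, with derivative $-\lambda^{-2}\sum_iU_i\mathbb I\{U_i<\lambda\}\xi_i$. Dominated convergence permits differentiation under the expectation.

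Fix $i$ and $\lambda$. Let $V$ be $Z_\lambda$ without its $i$th summand, and put

$$g(\theta)=\mathbb E\{\xi_i^\top\nabla F(V+\theta\xi_i/\lambda)\}.$$

Independence and centering give $g(0)=0$. With $\kappa=\lambda\wedge1$, the contribution of the $i$th summand is

$$-\frac1{\lambda^2}\int_0^\kappa\theta g(\theta)\,d\theta=-\frac1{2\lambda^2}\int_0^\kappa(\kappa^2-\theta^2)g'(\theta)\,d\theta=-\frac1{2\lambda^3}\mathbb E\big[(\kappa^2-U_i^2)_+\,\xi_i^\top\nabla^2F(Z_\lambda)\xi_i\big].$$

Sum over $i$. ∎

Define $v_0$ by $v_0(0)=0$ and $v_0'(\lambda)=\frac23(1\wedge\lambda^{-3})$. Then $v_0(\infty)=1$ and $v_0(\lambda)\ge\frac23(\lambda\wedge1)$. Moreover,

$$A_\lambda:=v_0'(\lambda)\Sigma-B_\lambda=\frac2{\lambda^3}\int_0^{\lambda\wedge1}\theta\,(\theta\Sigma-\widetilde\Sigma_\theta)\,d\theta. \tag{5.5}$$

**Lemma 3.** *Let $\Sigma$ be nonsingular. For $y\in\mathbb R^p$ and $h>0$, put $H(x)=h^{-1}\int_0^h\mathbb I\{x\le y+r\mathbf 1\}\,dr$. Let $W$ be a random vector independent of $S$ and $G$, and put $Q=\sup_z\mathbb P\{0\le M(W-z)\le h\}$. Then*

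$$|\mathbb EH(W+S)-\mathbb EH(W+G)|\le Cw\Lambda Q/h .$$

*Proof.* For any $z$ and any interval $\mathcal I$ of length $|\mathcal I|$, Fubini's theorem gives

$$\int_0^h\mathbb P\{M(W-z)-r\in\mathcal I\}\,dr=\int_{\mathcal I}\mathbb P\{0\le M(W-z)-s\le h\}\,ds\le|\mathcal I|\,Q. \tag{5.6}$$

Let $F(x)=\mathbb EH(W+x)$. This function is coordinatewise nonincreasing, and (5.6) gives $F(x)-F(x+s\mathbf 1)\le sQ/h$ for $s\ge0$. Hence $F$ is $(Q/h)$-Lipschitz for $|\cdot|_\infty$. Take $v=v_0$ in $Z_\lambda$.

*The range $\lambda\le\tau$.* We have

$$|\mathbb EF(S)-\mathbb EF(Z_\tau)|\le\frac Qh\big\{\mathbb E|S-S(\tau)|_\infty+w\sqrt\tau\big\}.$$

By symmetrization with standard normal multipliers,

$$\mathbb E|S-S(\tau)|_\infty\le\sqrt{2\pi}\;\mathbb E\Big|\sum_iz_i(1-U_i/\tau)_+\xi_i\Big|_\infty .$$

The conditional covariance of the last sum is at most $\tau B_\tau$ in the semidefinite order. By (5.5),

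$$\mathbb E|\tau B_\tau|_\Sigma\le\tau+\frac2\tau\int_0^\tau R(\theta)\,d\theta\le\tau+2\sqrt\tau\Lambda\le3\Lambda^2 .$$

Now (5.4) and Jensen's inequality give $\mathbb E|S-S(\tau)|_\infty\lesssim w\Lambda$. This range therefore contributes $O(w\Lambda Q/h)$.

*The range $\lambda\ge\tau$.* For $v>0$, put

$$F_v(x)=\mathbb EF(x+\sqrt vG)=\frac1h\int_0^h\mathbb E\,\Psi\Big(\frac{y+r\mathbf 1-W-x}{\sqrt v}\Big)dr .$$

This function is smooth, with bounded derivatives. By Lemma 1,

$$|\langle\nabla^2F_v(x),A\rangle|\lesssim\frac{|A|_\Sigma}{vh}\int_0^h\mathbb E\Big[(|G|_\infty+3w)^2\,\mathbb I\Big\{|M(W+x+\sqrt vG-y)-r|\le\frac{2\sqrt v}w\Big\}\Big]dr .$$

Condition on $G$ and apply (5.6). For all $x$ and $A$, we obtain

$$|\langle\nabla^2F_v(x),A\rangle|\lesssim\frac{wQ}{h\sqrt v}\,|A|_\Sigma. \tag{5.7}$$

Apply Lemma 2 to $F_{v_0(\tau)}$ with $v=v_0-v_0(\tau)$. The derivative of $\mathbb EF(Z_\lambda)$ is then $\frac12\mathbb E\langle\nabla^2F_{v_0(\lambda)}(S(\lambda)),A_\lambda\rangle$. Since (5.7) is uniform in $x$, the dependence between $S(\lambda)$ and $A_\lambda$ is harmless. As $Z_\lambda\to G$, equation (5.5) yields

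$$|\mathbb EF(Z_\tau)-\mathbb EF(G)|\lesssim\frac{wQ}h\int_0^1\theta R(\theta)\int_{\theta\vee\tau}^\infty\frac{d\lambda}{\lambda^3\sqrt{\lambda\wedge1}}\,d\theta\lesssim\frac{wQ}h\Lambda .$$

∎

### 5.3 Proof of Theorem 1

First fix a nonsingular $\Sigma$ and fix $\tau$. Let $\kappa^*$ be the supremum of $\rho/\Lambda$ over all finite families of independent, centered, square-integrable vectors, including the empty family. Then $\kappa^*\le\tau^{-1/2}<\infty$.

Given a family, split it into two parts by fair coins, and multiply all vectors by $\sqrt2$. Averaged over the coins, the function $R$ of either part equals $2R(\theta/2)$. The corresponding value of $\Lambda$ thus has mean at most $4\Lambda$. We may therefore fix a deterministic split whose two values satisfy $\Lambda'+\Lambda''\le8\Lambda$.

Write $\sqrt2S=S'+S''$ for this split, and $\sqrt2G=G'+G''$ with independent copies $G',G''$ of $G$. The quantity $Q$ of Lemma 3 is at most $ah$ for $G'$ and for $G'+G''$. For $S''$ it is at most $ah+2\kappa^*\Lambda''$.

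Use Lemma 3 to replace $S'$ by $G'$, with $W=S''$. Then use it to replace $S''$ by $G''$, with $W=G'$. Since $\mathbb I\{x\le y\}\le H(x)\le\mathbb I\{x\le y+h\mathbf 1\}$, we find

$$\rho\le ah+C_1w\Lambda\,\frac{ah+\kappa^*\Lambda}h .$$

The choice $h=2C_1w\Lambda$ gives $\rho/\Lambda\le3C_1aw+\kappa^*/2$. Hence $\kappa^*\le6C_1aw$.

For singular $\Sigma$, put $\Sigma_\delta=(1-\delta)\Sigma+\delta I$. Consider the vectors $\sqrt{1-\delta}\,\xi_i$ together with $k$ independent $N(0,\delta I/k)$ vectors. Their function $R$, relative to $\Sigma_\delta$, is at most $R(\theta)+o(1)$ as $k\to\infty$, uniformly in $\theta$. The law of their sum does not depend on $k$. The new value of $a$ is at most $a/\sqrt{1-\delta}$, and the new value of $w$ tends to $w$ as $\delta\to0$. Letting $k\to\infty$ and then $\delta\to0$ proves the bound at continuity points $y$. Right continuity gives it everywhere.

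Passing from $(S,G)$ to $((S,-S),(G,-G))$ changes neither $w$ nor $R$. Together with $a\lesssim w$, this proves the bound on $\bar\rho$.

For (2.2), take $\tau=(\Delta_1+\Delta_2)^2$ and integrate. If this exceeds one, the claim is trivial, because $a\ge(2\pi)^{-1/2}$. ∎

### 5.4 Gaussian comparison

**Lemma 4.** *For every covariance matrix $\Sigma'$, the laws $N(0,\Sigma')$ and $N(0,\Sigma)$ differ on any rectangle by at most $Cw^2|\Sigma'-\Sigma|_\Sigma$.*

*Proof.* By doubling the coordinates and mixing both matrices with $\delta I$, it suffices to treat sets $\{x\le y\}$ and nonsingular matrices. Put $A=\Sigma'-\Sigma$. We may assume that $|A|_\Sigma\le1/2$.

Let $\Psi^{(s)}$ be the distribution function of $N(0,\Sigma+sA)$, $0\le s\le1$. Its derivative in $s$ is $\frac12\langle\nabla^2\Psi^{(s)},A\rangle$. We have $|A|_{\Sigma+sA}\le2|A|_\Sigma$, and this quantity is unchanged when the coordinates are rescaled. After rescaling to unit variances, (5.4) shows that the value of $w$ is at most $2w$. Lemma 1 therefore bounds the derivative by $Cw^2|A|_\Sigma$. ∎

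### 5.5 Proof of Theorem 2

By doubling the coordinates, it suffices to bound $\rho$. Put $\ell=\log(pn)$ and $\Delta=L^2\sqrt{\ell/n}$, so that $\epsilon_n=\ell\Delta$. We may assume that $\ell\Delta\le1$.

For each pair of coordinates, take a $\Sigma$-orthonormal basis $u_1,u_2$ together with $(u_1+u_2)/\sqrt2$. A single vector suffices when the block has rank one. We obtain at most $3p^2$ two-point vectors such that $|A|_\Sigma\le3\max_u|u^\top Au|$ whenever $A$ vanishes on the kernel of $\Sigma$.

Let $c_i\in[0,1]$ be a function of $U_i$ with $\mathbb P(c_i\ne0)\le\theta$. For each of these vectors $u$, the $k$th moment of $c_i(u^\top X_i)^2$ is at most $2\theta\,k!\,L^{2k}$. Bernstein's inequality gives

$$\mathbb P\Big\{\Big|\sum_i(c_i\xi_i\xi_i^\top-\mathbb Ec_i\xi_i\xi_i^\top)\Big|_\Sigma>CL^2\Big(\sqrt{\frac{\theta x}n}+\frac xn\Big)\Big\}\le6p^2e^{-x}. \tag{5.8}$$

Thus $R(\theta)\lesssim\Delta\sqrt\theta+\Delta^2$, and Theorem 1 yields $\rho\lesssim\ell\Delta\log n$.

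For the second bound, we let the Gaussian variance grow slightly faster or slower than $v_0$. The off-diagonal terms then have a favorable sign, as in Slepian's inequality. Put

$$\delta(\lambda)=C_2(\Delta\lambda^{-1/2}+\Delta^2\lambda^{-1})\quad(\lambda\le1),\qquad\delta(\lambda)=\delta(1)\lambda^{-3}\quad(\lambda>1).$$

Note that $A_\lambda=\lambda^{-3}A_1$ for $\lambda>1$. For large $C_2$, (5.8) gives $\mathbb P\{|A_\lambda|_\Sigma>k\delta(\lambda)\}\le(pn)^{-k}$ for all real $k\ge1$. So the excess $E_\lambda=\{|A_\lambda|_\Sigma-\delta(\lambda)\}_+$ has mean at most $\delta(\lambda)/(pn)$. With $\lambda_0=n^{-2}$,

$$\int_{\lambda_0}^\infty\delta(\lambda)\,d\lambda\lesssim\Delta+\Delta^2\log n\lesssim\Delta,\qquad\mathbb P\{S(\lambda_0)\ne S\}\le\frac1n .$$

Define $v_\pm$ by $v_\pm(\lambda_0)=0$, $v_+'=v_0'+\delta$ and $v_-'=(v_0'-\delta)_+$. Then $|v_\pm(\infty)-1|\lesssim\Delta$. The matrices $A^\pm_\lambda=v'_\pm(\lambda)\Sigma-B_\lambda$ satisfy $\mathbb E|A_\lambda^\pm|_\Sigma\lesssim\delta(\lambda)$. For two-point vectors $u$,

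$$u^\top A_\lambda^+u\ge-E_\lambda\,u^\top\Sigma u,\qquad u^\top A_\lambda^-u\le E_\lambda\,u^\top\Sigma u. \tag{5.9}$$

Where $v_-'=0$, the second inequality holds because $B_\lambda$ is positive semidefinite.

Let $\chi$ be a fixed smooth nonincreasing function, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $h>0$ and $\beta=\ell/h$, set

$$F(x)=\chi\Big(\frac1{h\beta}\log\sum_je^{\beta(x_j-y_j)}\Big).$$

Then $\mathbb I\{x\le y\}\le F(x)\le\mathbb I\{x\le y+2h\mathbf 1\}$. With probability weights $\pi_j\propto e^{\beta(x_j-y_j)}$,

$$\langle\nabla^2F,A\rangle=\frac{\chi''}{h^2}\,\pi^\top A\pi+\frac{\beta\chi'}{2h}\sum_{j,k}\pi_j\pi_k(e_j-e_k)^\top A(e_j-e_k).$$

Polarization gives $|\pi^\top A\pi|\le\max_{j,k}|A_{jk}|\le|A|_\Sigma$.

Let $Z^\pm_\lambda$ be the paths built from $v_\pm$. Since $\chi'\le0$ and $\ell\le pn$, Lemma 2 and (5.9) give

$$\frac d{d\lambda}\mathbb EF(Z^+_\lambda)\le\frac{C\delta(\lambda)}{h^2},\qquad\frac d{d\lambda}\mathbb EF(Z^-_\lambda)\ge-\frac{C\delta(\lambda)}{h^2}.$$

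Both paths start at $S(\lambda_0)$, and they end at $\sqrt{v_\pm(\infty)}\,G$. Integration gives a lower and an upper bound for $\mathbb EF(S(\lambda_0))$. Lemmas 1 and 4 then yield

$$\rho\lesssim\sqrt\ell\,h+\ell\Delta+\Delta/h^2+1/n .$$

Take $h=(\Delta/\sqrt\ell)^{1/3}$. ∎

### 5.6 Proofs of the corollaries

*Proof of Corollary 1.* By Remark 1, we may work on a finite index set. We use the bound for quadratic sub-Gaussian processes (Dirksen, 2015, Theorem 5.5, with the majorizing measure theorem). For the set of $\Sigma$-unit vectors defining $\mathcal W$, it states that

$$\mathbb E\sup_u\Big|\sum_{i=1}^k\{(u^\top X_i)^2-1\}\Big|\le CL^2(\sqrt k\,\mathcal W+\mathcal W^2).$$

Conditioning on the binomial size $k$ of the subsample gives

$$R(\theta)\lesssim L^2\big(\mathcal W\sqrt{\theta/n}+\mathcal W^2/n\big)+\sqrt{\theta/n}.$$

Since $\mathcal W\ge\sqrt{2/\pi}$, the claim follows from (2.2). ∎

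*Proof of Corollary 2.* A closed convex set is a decreasing limit of polyhedra. It is therefore enough to consider sets $\{x:Vx\le y\}$, where $V$ has unit rows. Apply Theorem 1 to $\xi_i=VX_i/\sqrt n$ and $\Sigma=VV^\top$. Then $w\le1+\sqrt d$.

The Gaussian surface area of a convex set in $\mathbb R^d$ is at most $4d^{1/4}$ (Ball, 1993). The function $M(Vx-y)$ has unit gradient almost everywhere, so the coarea formula gives $a\le4d^{1/4}$.

Finally, $|VAV^\top|_\Sigma\le\|A\|_{\rm op}$. The centered versions of $\mathbb I\{U_i\le\theta\}X_iX_i^\top/n$ have norm at most $2B^2d/n$, and the matrix variance of their sum is at most $\theta B^2d/n$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives $R(\theta)\lesssim\Delta\sqrt\theta+\Delta^2$, with $\Delta^2=B^2d\log(2d)/n$. Apply (2.2), noting that $B\ge1$. ∎

### 5.7 Proof of Theorem 3

Let $\Phi_*$ be the distribution function of $|G|_\infty$, which is continuous. We first record a standard argument. Suppose that the distribution function of a statistic $T$ is uniformly within $\epsilon$ of $\Phi_*$. Suppose that the bootstrap distribution function is also within $\epsilon$ of $\Phi_*$, outside an event of probability at most $\epsilon$.

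Off that event, $|\Phi_*(\widehat Q_{1-\alpha})-(1-\alpha)|\le\epsilon$. Coverage then implies $\Phi_*(T)\le1-\alpha+\epsilon$, and noncoverage implies $\Phi_*(T)\ge1-\alpha-\epsilon$. Hence

$$|\mathbb P(T\le\widehat Q_{1-\alpha})-(1-\alpha)|\le3\epsilon. \tag{5.10}$$

We may assume that $\delta\le1/2$. On the event $|\widehat\Sigma-\Sigma|_\Sigma\le\delta$, studentization changes each maximum by a factor between $(1+\delta)^{-1/2}$ and $(1-\delta)^{-1/2}$. By Lemma 4, applied to multiples of $\Sigma$, such a rescaling changes $\Phi_*$ by $O(w^2\delta)$. Lemma 4 also compares $\widehat G$ with $G$. So (5.10) applies with

$$\epsilon=\bar\rho+Cw^2\delta+\mathbb P(|\widehat\Sigma-\Sigma|_\Sigma>\delta).$$

For the multiplier bootstrap, $\widehat\Sigma=\widetilde\Sigma_1-SS^\top/n$. In the notation of Section 5.5, (5.8) gives $|\widetilde\Sigma_1-\Sigma|_\Sigma\lesssim\Delta$ with probability at least $1-1/n$. Sub-Gaussian tails and a union bound give $|SS^\top/n|_\Sigma\lesssim L^2\ell/n$ with the same probability. Take $\delta=C\Delta$ and use Theorem 2. ∎

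### 5.8 Proof of Theorem 4

Constants may now depend on the model. Put $\delta=(\ell^5/N)^{1/2}+b^2$, so that (3.1) equals $C\ell\delta$. We may assume that $\ell\delta$ is below a small constant. Since $V_1\le1/m_\diamond$, we have

$$N\le n,\qquad N\le nm_\diamond b,\qquad\frac{\vartheta^2}n\le\frac2N,\qquad\frac1{m_i}+\frac1{m_i^2b}\le\frac{2nV_1}N. \tag{5.11}$$

*Step 1: moments.* Put $e_{ij}=Y_{ij}-\mu(t_{ij})$. For a function $g$ on $[0,1]$ with $L^2$ norm $|g|_2>0$, define

$$\eta_i(g)=m_i^{-1}\sum_jg(t_{ij})e_{ij},\qquad s^2(g)=\sum_i\operatorname{var}\{\eta_i(g)\}.$$

Call $g$ *local* if it vanishes outside a set of measure $4b$ and $\sup|g|\lesssim b^{-1/2}|g|_2$. Write $\eta_i(g)=\eta_i'+\eta_i''$, where $\eta_i'=\int g\nu_if$ is the conditional mean given $\nu_i$. The measurement error ensures that

$$s^2(g)\gtrsim n\{\operatorname{var}(\eta_1')+V_1|g|_2^2\}. \tag{5.12}$$

Let $g$ be local. Either alternative of Assumption 4 gives $\|\eta_i'\|_q\lesssim q\,s(g)/\sqrt n$. For the first alternative, use $|\eta_i'|\lesssim\sqrt b\,|g|_2\sup|\nu_i|$.

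Given $\nu_i$, the variable $\eta_i''$ is a centered i.i.d. average. Its terms satisfy Bernstein's moment condition with variance $C(1+\sup|\nu_i|)^2|g|_2^2$ and scale $C(1+\sup|\nu_i|)\sup|g|$. Integrating over $\nu_i$ gives

$$\|\eta_i''\|_q^2\lesssim q^4|g|_2^2\Big(\frac1{m_i}+\frac1{m_i^2b}\Big),\qquad\mathbb E(\eta_i'')^4\lesssim\frac{|g|_2^4}{m_i}\Big(\frac1{m_i}+\frac1{m_i^2b}\Big).$$

By (5.11) and (5.12), the variables $x_i=\eta_i(g)/s(g)$ satisfy $\|x_i\|_q\lesssim q^2/\sqrt N$ and $\sum_i\mathbb Ex_i^4\lesssim1/N$.

For independent centered $T_i$ and $q\ge2$, Rosenthal's inequality in the form of Pinelis (1994) reads

$$\Big\|\sum_iT_i\Big\|_q\lesssim\Big(q\sum_i\mathbb ET_i^2\Big)^{1/2}+q\,\big\|\max_i|T_i|\big\|_q .$$

Taking $q=\ell\ge\log n$ gives

$$\Big\|\sum_ix_i\Big\|_\ell\lesssim\sqrt\ell,\qquad\Big\|\sum_i\mathbb I\{U_i\le\theta\}x_i^2-\theta\Big\|_\ell\lesssim\sqrt{\frac{\theta\ell}N}+\frac{\ell^5}N. \tag{5.13}$$

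With a larger constant, these bounds hold for a maximum over $e^{C\ell}$ local functions, both in expectation and with probability at least $1-1/n$.

*Step 2: two-point contrasts.* Put $c=\mathbb ED_1/\mathbb ED_2$ and $K_t=g_{t,0}-c(t)g_{t,1}$. Take distinct $t,t'\in\mathcal T_b$ and let $r=1\wedge(|t-t'|/b)$. Symmetry of $K$ and the Lipschitz property of $f$ give $|c(t)|\lesssim b$ and $|c(t)-c(t')|\lesssim br$.

Up to scaling, every combination of $K_t$ and $K_{t'}$ has the form

$$g=u_1(K_t+K_{t'})+u_2(K_t-K_{t'})/r,\qquad u_1^2+u_2^2=1.$$

Then $\sup|g|\lesssim1/b$. The functions $g_{t,0}+g_{t',0}$ and $(g_{t,0}-g_{t',0})/r$ are orthogonal, and both have norm $\gtrsim b^{-1/2}$. For the second function, note that $\int\{K(x)-K(x-z)\}^2dx/(1\wedge z^2)$ is continuous and positive for $z\ne0$. It is constant for $|z|\ge2$ and tends to $\int(K')^2>0$ at zero.

The terms involving $c$ contribute only $O(\sqrt b)$ to $|g|_2$. As $b$ is small, $g$ is local. Also $\sigma^2(t):=s^2(K_t)/n\asymp\vartheta^2$, by (5.12) and continuity of the covariance.

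Take a grid in $\mathcal T_b$ with mesh of order $(b/n)^{10}$. Let $\xi_i$ have coordinates $\eta_i(K_t)/s(K_t)$ on this grid, and let $\Sigma=\operatorname{cov}(S)$. Then $w^2\lesssim\log p\lesssim\ell$. Use the $3p^2$ vectors of Section 5.5. By (5.13), Theorem 1 applies with $\Delta_1\asymp\sqrt{\ell/N}$ and $\Delta_2\asymp\sqrt{\ell^5/N}$. We obtain $\bar\rho\lesssim\ell\delta$. With probability $1-O(1/n)$, we also have

$$|\widetilde\Sigma_1-\Sigma|_\Sigma\lesssim\delta,\qquad|S|_\infty\lesssim\sqrt\ell. \tag{5.14}$$

*Step 3: the estimated weights and residuals.* Put $k_i(t)=m_i^{-1}\sum_jg_{t,0}(t_{ij})$. With probability $1-O(1/n)$, we have $\max_im_i^{-1}\sum_j|e_{ij}|\le n^2$ and, uniformly in $t\in[0,1]$ and $k\le2$,

$$|D_k-\mathbb ED_k|\lesssim\sqrt{\ell/N},\qquad\Big|\sum_i\eta_i(g_{t,k})\Big|\lesssim\vartheta\sqrt{n\ell},\qquad\sum_i\{\eta_i(g_{t,k})^2+k_i(t)^2\}\lesssim n\vartheta^2 .$$

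On a grid of the above mesh, the first bound follows from Bernstein's inequality and (5.11). The others follow from (5.13), because each $g_{t,k}$ is local and $s^2(g_{t,k})\lesssim n\vartheta^2$. For $k_i$, the moment bounds of Step 1 apply with $e_{ij}=1$ and normalizer $\sqrt n\,\vartheta$. The bounds extend between grid points because $g_{t,k}(x)$ is $Cb^{-2}$-Lipschitz in $t$. Work on this event, intersected with (5.14).

The matrix $(\mathbb ED_{j+k}(t))_{j,k=0,1}$ has eigenvalues bounded above and below on $[0,1]$, since at least half of the kernel lies in the interval. Hence $D_2\asymp\widetilde f\asymp1$ and $|\widehat c-c|\lesssim\delta$. The local linear weights reproduce linear functions and have bounded absolute sum. It follows that $\sup|\bar\mu-\mu|\lesssim b^2$ and $\sup|\widehat\mu-\mu|\lesssim\delta$.

Consequently $|\widehat\eta_i(t)-\eta_i(K_t)|\lesssim\delta\{|\eta_i(g_{t,1})|+k_i(t)\}$. Uniformly on $\mathcal T_b$, we get

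$$\frac1n\sum_i\{\widehat\eta_i(t)-\eta_i(K_t)\}^2\lesssim\delta^2\vartheta^2,\qquad\Big|\sum_i\eta_i(\widehat K_t-K_t)\Big|\lesssim\delta\vartheta\sqrt{n\ell}. \tag{5.15}$$

With (5.14), this gives $\widehat\sigma/\sigma=1+O(\delta)$ on the grid. Finally, $\widehat K_t(x)$ is $Cb^{-3}$-Lipschitz in $t$. Moving $t$ to the nearest grid point thus changes each $\widehat\eta_i(t)$ and $\eta_i(\widehat K_t)$ by $O(n^{-8})$.

*Step 4: coverage.* The band covers $\bar\mu$ exactly when

$$T:=\sup_{t\in\mathcal T_b}\frac{|\sum_i\eta_i(\widehat K_t)|}{\sqrt n\,\widehat\sigma(t)}\le\widehat Q_{1-\alpha}.$$

Step 3 gives $|T-|S|_\infty|\lesssim\delta\sqrt\ell$. On the grid, each coordinate of $\widehat G-\sum_iz_i\xi_i$ is conditionally normal with standard deviation $O(\delta)$, by (5.14) and (5.15). Use a union bound on the grid, and the bound $\sum_iz_i^2\le n^2$ between grid points. With conditional probability $1-O(1/n)$,

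$$\Big|\sup_{\mathcal T_b}|\widehat G|-\Big|\sum_iz_i\xi_i\Big|_\infty\Big|\lesssim\delta\sqrt\ell .$$

By Lemma 1, $\Phi_*$ is $C\sqrt\ell$-Lipschitz. Together with $\bar\rho\lesssim\ell\delta$, Lemma 4 and (5.14), this shows that (5.10) applies with $\epsilon\lesssim\ell\delta$. This proves (3.1).

Replacing $\bar\mu$ by $\mu$ changes $T$ by $O(\sqrt n\,b^2/\vartheta)$. Multiplying by the Lipschitz constant of $\Phi_*$ gives the additional term. ∎
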